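\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{defi}{Definition}
\newcommand{\cx}{\mathcal X}
\newcommand{\cp}{\mathcal P}
\newcommand{\cd}{\mathcal D}
\newcommand{\ce}{\mathcal E}
\newcommand{\cf}{\mathcal F}
\newcommand{\cg}{\mathcal G}
\newcommand{\bk}{\mathbb K}
\newcommand{\Fu}{F_{\mathrm u}}
\newcommand{\E}{\mathrm E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\x}{\bm x}
\newcommand{\jj}{\bm j}
\newcommand{\kk}{\bm k}
\newcommand{\vv}{\bm v}
\newcommand{\btau}{\bm\tau}

\begin{document}
\title{A Sharp Data-size Threshold for Subsampling\\ Based on Uniform Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
The generalized empirical $F$-discrepancy (GEFD) measures how well $n$ selected observations represent $N$ observations in $\mathbb R^s$. Zhang, Zhou, Zhou and Zhang proved that it is asymptotically equivalent to the generalized $\ell_2$-discrepancy when the empirical distribution of the data is exactly a product. We study random samples, which do not have this property, and determine the power of $n$ at which the best subdata becomes as good as a uniform design. Let $s\ge3$ and $N=n^\alpha$, and let the components be independent. For $\alpha\ge s$, the smallest GEFD is asymptotically equal to the discrepancy of an optimal design, which has order $n^{-1}(\log n)^{(s-1)/2}$. For every $1<\alpha<s$, its exact order is $n^{-1}(\log n)^{s-3/2}$. The latter rate also holds for dependent components whose copula density is bounded above and below. The lower bound comes from a sharp estimate of the probability that random points have low discrepancy. The upper bound comes from a subsampling scheme that balances one binary digit at a time.

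\section{Introduction}

When a data set $\cx=\{\x_1,\dots,\x_N\}\subset\mathbb R^s$ is too large to analyze and no model is trusted, one may keep a subdata $\cp$ of size $n$ whose distribution is close to that of $\cx$. Zhang et al.\ \cite{ZZZZ} introduced the GEFD $D(\cp;\cx,\bk)$ for this purpose. Their main theorem states that
\begin{equation}\label{old}
D^2(\cp;\cx,\bk)=D^2(T_\cx(\cp);\Fu,\bk)+O(1/N^*).
\end{equation}
Here $T_\cx$ is the marginal rank transformation, $D(\cdot\,;\Fu,\bk)$ is the generalized $\ell_2$-discrepancy of Hickernell \cite{H}, and $N^*$ is the smallest number of distinct values in a coordinate. On this basis they select the observations nearest to a transformed uniform design.

Equation (\ref{old}) is proved under the assumption that the empirical distribution of $\cx$ is the product of its marginals. This excludes all data without ties. It also forces $N^*\le N^{1/s}$, so the remainder falls below the squared discrepancy of a uniform design only when $N\ge n^{2s-o(1)}$. Two questions therefore remain. How large must a random sample be to contain a subdata as good as a uniform design? What is the best GEFD when the sample is smaller?

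Earlier work gives partial answers. Low-discrepancy subset selection has been studied computationally \cite{CCDK,CDP}, and thinning methods give guarantees with additional logarithmic factors \cite{DFGR,DM,EJJ}. For arbitrary data, repeated halving with the colorings of Nikolov \cite{N} gives star discrepancy $O(n^{-1}(\log n)^{s-1/2})$, see Aistleitner et al.\ \cite{ABN}. With the subgaussian signs of Kulkarni et al.\ \cite{KRR}, the same method gives the exponent $s-1$ in mean square. Wei \cite{Wei}, Wengiel \cite{W1} and Lei \cite{Lei} recently proved that Nikolov's coloring bound is optimal. Their lower bounds concern colorings or thinnings that keep a fixed fraction of the points. For subsets of a polynomially larger sample, the general lower bound is that of Roth \cite{R}, with exponent $(s-1)/2$. Ullrich \cite{U} obtained a lower bound with exponent $s-3/2$ for a different problem, in which the points are free and the target measure is the worst possible. Closest to our first question, Suzuki and Goda \cite{SG} gave necessary and, separately, sufficient sample sizes for a uniform sample to contain an exact $(0,m,s)$-net. Their count of net patterns does not cover other sets of low discrepancy.

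This paper answers both questions for $N=n^\alpha$, $\alpha>1$. With independent components and $s\ge3$, the best subdata is asymptotically as good as a uniform design if and only if $\alpha\ge s$. For $1<\alpha<s$ the optimal exponent of $\log n$ is $s-3/2$, which lies strictly between the exponents $(s-1)/2$ and $s-1$ above. Thus the order of the best GEFD stays the same over this whole range and then drops at $\alpha=s$.

Section \ref{S2} sets up the criterion for random samples. Section \ref{S3} states the main theorem and the probability estimate behind its lower bound. Section \ref{S4} describes the construction behind the upper bound, and Section \ref{S5} lists what remains open. The proofs are collected in Appendix A.

\section{The GEFD of a Random Sample}\label{S2}

Fix $s\ge2$. We identify a distribution function with its measure. We write $F_\cp$ for the empirical distribution of $\cp$, $\Fu$ for the uniform distribution on $[0,1]^s$, and $\nu(f)=\int f\,\mathrm d\nu$. Let $\bk(\bm u,\vv)=\prod_aK(u_a,v_a)$ be the centered, wrap-around or mixture kernel \cite{H,ZFN}, whose factors are
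\begin{align*}
K^{\rm C}(u,v)&=1+\tfrac12|u-\tfrac12|+\tfrac12|v-\tfrac12|-\tfrac12|u-v|,\\
K^{\rm W}(u,v)&=\tfrac32-|u-v|+|u-v|^2,\\
K^{\rm M}(u,v)&=\tfrac{15}8-\tfrac14|u-\tfrac12|-\tfrac14|v-\tfrac12|-\tfrac34|u-v|+\tfrac12|u-v|^2.
\end{align*}
Put $\|\nu\|_\bk^2=\iint\bk\,\mathrm d\nu\,\mathrm d\nu$, and let $T_\cx$ apply to each coordinate the corresponding marginal of $F_\cx$. The two discrepancies in (\ref{old}) are
\[
D(\cd;\Fu,\bk)=\|F_\cd-\Fu\|_\bk,\qquad
D(\cp;\cx,\bk)=\|F_{T_\cx(\cp)}-F_{T_\cx(\cx)}\|_\bk .
\]

\begin{defi}
The optimal GEFD $G_n$ is the minimum of $D(\cp;\cx,\bk)$ over all subdata $\cp$ consisting of $n$ distinct observations. The optimal design discrepancy $U_n$ is the minimum of $D(\cd;\Fu,\bk)$ over all $n$-point designs $\cd$ in $[0,1]^s$.
\end{defi}

Throughout, $\x_1,\dots,\x_N$ are independent and identically distributed with continuous marginals, and their copula $F$ has a density $p$ with
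\begin{equation}\label{cond}
1/A\le p\le A
\end{equation}
for a constant $A$. No smoothness is required. Independent components correspond to $p\equiv1$. The GEFD of a subdata depends only on ranks, so we assume that $\cx$ is drawn from $F$ itself.

We write $L=\log_2n$ and take $n$ large. The notation $\lesssim$, $\asymp$ and the constants $c,C>0$ do not depend on $n$ or $N$. It is known that
\begin{equation}\label{Un}
U_n\asymp n^{-1}L^{(s-1)/2}.
\end{equation}
The lower bound is Roth's, and its proof is recalled in (\ref{roth}). For the upper bound, an order 2 digital sequence in dimension $s-1$ and all its projections have $L_2$-discrepancy $O(k^{-1}(\log k)^{(s-1)/2})$ at every length $k\ge2$ \cite{DHMP}. One appends the coordinate $(i-1)/n$ to the $i$th term and applies Lemma \ref{norms} below.

Two auxiliary norms let us treat the three kernels together. Let $B_+$ and $B_-$ be random boxes with independent sides. Each side equals $[0,1]$ with probability $1/2$. Otherwise it is $[0,\tau]$ for $B_+$ and $(\sigma\wedge\tau,\sigma\vee\tau]$ for $B_-$, where the cut points $\sigma,\tau$ are independent and uniform. Set $\|\nu\|_\pm^2=\E\,\nu(B_\pm)^2$. We also use the periodic hat functions
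\[
\lambda_{j,k}(t)=\big(1-2^j\dist(t-k2^{-j},\mathbb Z)\big)_+\quad(j\ge1,\ 0\le k<2^j),\qquad
\Lambda_{\jj,\kk}(\x)=\prod_{a=1}^s\lambda_{j_a,k_a}(x_a).
\]
We call $\jj$ the shape and put $|\jj|=\sum_aj_a$. The hats of one shape sum to one, and each has integral $2^{-|\jj|}$.

\begin{lemma}\label{norms}
Every finite signed measure $\nu$ on $[0,1]^s$ satisfies
\[
\sum_{\jj}2^{-|\jj|}\sum_{\kk}\nu(\Lambda_{\jj,\kk})^2\lesssim\|\nu\|_-^2\lesssim\|\nu\|_\bk^2\lesssim\|\nu\|_+^2 .
\]
For the centered and mixture kernels, also $\|\nu\|_+\lesssim\|\nu\|_\bk$.
\end{lemma}

The next lemma removes the rank transformation, even when $N^{-1/2}$ is much larger than $1/n$.

\begin{lemma}\label{ranks}
Suppose that $\cx\subset(0,1)^s$ has no ties and that every slab $\{\x:(k-1)/n\le x_a<k/n\}$ has $F_\cx$-mass in $[1/(2n),2/n]$. Then every subdata $\cp$ satisfies
\[
\|F_\cp-F_\cx\|_-\lesssim D(\cp;\cx,\bk)+1/n,\qquad
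D(\cp;\cx,\bk)\lesssim\|F_\cp-F_\cx\|_++1/n .
\]
\end{lemma}

If $N\ge n^{1+\varepsilon}$, the Chernoff bound shows that the hypothesis holds with probability $1-O(n^{-2})$.

\section{Properties of the Optimal GEFD}\label{S3}

\begin{theorem}\label{main}
Assume (\ref{cond}), fix $\varepsilon>0$, and let $N=N(n)\ge n^{1+\varepsilon}$ with $n\to\infty$. There are constants $c,C>0$, depending only on $s,A,\varepsilon$, such that the following hold for each of the three kernels.
\begin{itemize}
\item[(i)] $(\E\,G_n^2)^{1/2}\le Cn^{-1}(\log n)^{s-3/2}$.
\item[(ii)] If $s\ge3$ and $N\le n^{s-\varepsilon}$, or if $s=2$, then $G_n\ge cn^{-1}(\log n)^{s-3/2}$ with probability tending to one.
\item[(iii)] If $p\equiv1$ and $N\ge n^s$, then $G_n/U_n\to1$ in probability.
\end{itemize}
\end{theorem}

Part (ii) applies to every subsampling method, whatever its computing cost. Combining the theorem with (\ref{Un}) gives the threshold.

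\begin{coro}
Let the components be independent and $N=\lceil n^\alpha\rceil$ with $\alpha>1$. If $s\ge3$, then $G_n/U_n\to1$ in probability for $\alpha\ge s$, while for $\alpha<s$ the ratio tends to infinity in probability and
\[
\E\,G_n/U_n\asymp(\log n)^{(s-2)/2}.
\]
If $s=2$, then $\E\,G_n\asymp U_n$ for every $\alpha>1$.
\end{coro}

The reason for (ii) is that sets of low discrepancy are very rare. For an $n$-tuple $\cp=(\x_1,\dots,\x_n)$ in the unit cube, define
\[
e_{\jj}=\sum_{\kk}\Big(\sum_{i=1}^n\Lambda_{\jj,\kk}(\x_i)-nF(\Lambda_{\jj,\kk})\Big)^2,\qquad
\ce(\cp)=\sum_{\jj:\,2^{|\jj|}\ge n/L^s}2^{-|\jj|}e_{\jj}.
\]
Only fine scales enter $\ce$, and at these scales the difference between $F_\cx$ and $F$ is negligible.

\begin{lemma}\label{volume}
Let $s\ge3$ and $p\le A$. For every $\varepsilon>0$ there is $c>0$ such that, for large $n$, the set of $n$-tuples with $\ce(\cp)\le cL^{2s-3}$ has Lebesgue measure at most $n^{-(s-1-\varepsilon)n}$.
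\end{lemma}

The proof shows that in such a tuple the first coordinate and a few leading digits of the others almost determine all coordinates to precision $1/n$. Revealing a coordinate digit by digit was used by Wei \cite{Wei} in the plane. A Frobenius-norm estimate of a Gram matrix appears in Lei \cite{Lei} for typical samples. Here the estimate is needed for every tuple of low discrepancy, including tuples with clusters of points. The exponent $s-1$ in Lemma \ref{volume} is best possible.

\begin{theorem}\label{smallball}
Let $s\ge3$, and let $\cd$ consist of $n$ independent uniform points. For every $\varepsilon>0$ there is $c>0$ such that, for large $n$,
\[
e^{-n}n^{-(s-1)n}\le\Pr\big\{D(\cd;\Fu,\bk)\le cn^{-1}(\log n)^{s-3/2}\big\}\le n^{-(s-1-\varepsilon)n}.
\]
\end{theorem}

\section{Subsampling by Balancing Digits}\label{S4}

For $N\ge n^s$, a nearest-neighbor rule in the spirit of \cite{ZZZZ} attains Theorem \ref{main}(iii). For smaller $N$ we construct a design that is random enough for its points to be found exactly in the data by rejection sampling.

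We use the following result of Kulkarni, Reis and Rothvoss \cite[Theorem 1]{KRR}. There is a randomized online algorithm that, given any fixed sequence $v_1,v_2,\dots$ in a Euclidean unit ball, assigns signs $\epsilon_t$ so that $\E\exp(\langle\sum_{t\le T}\epsilon_tv_t,w\rangle^2/100)\le2$ for every $T$ and every unit vector $w$. Consequently
\begin{equation}\label{krr}
\E\Big\langle\sum_{t\le T}\epsilon_tv_t,\,w\Big\rangle^2\le100\|w\|^2\quad\text{for all }T\text{ and }w .
\end{equation}
A \emph{balancer} is a copy of this algorithm with its randomness drawn in advance and all its outputs multiplied by one independent fair sign.

Let $Q$ be a distribution on $[0,1]^s$ with density in $[1/A',A']$. As in Nikolov \cite{N}, the first coordinate plays the role of time. Cut the cube along it into consecutive slabs $S_1,\dots,S_n$ of $Q$-mass $1/n$, and put $Q_t=Q(\cdot\mid S_t)$. Write $\x=(x_1,\bm y,x_s)$ and $l=\lceil L\rceil$, and divide the range $[0,1]^{s-2}$ of $\bm y$ into cells of side $2^{-l}$. For $s=2$ there is a single cell.

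A point with law $Q_t$ can be generated from independent uniform variables $V,V'$ as follows. The cell of $\bm y$ is $R=R_t(V)$, where $R_t$ is a step function with at most $2^{(s-2)l}$ steps. Next $x_s=\Phi_{t,R}^{-1}(V')$, where $\Phi_{t,R}$ is the conditional distribution function of $x_s$ given the cell. Finally the point is drawn from $Q_t$ given $R$ and $x_s$. Let $\epsilon_1,\dots,\epsilon_{sl}\in\{\pm1\}$ code the first $(s-1)l$ binary digits of $V$, followed by the first $l$ digits of $V'$. For $\btau=(\tau_1,\btau_y,\tau_s)$ put
\[
m_{t,j}=\Pr(\bm y\le\btau_y,\ x_s\le\tau_s\mid\epsilon_1,\dots,\epsilon_j).
\]

\begin{lemma}\label{factor}
For each $j\le sl$ there are vectors $v_{t,j}(\epsilon_1,\dots,\epsilon_{j-1})$ and $w_j(\btau_y,\tau_s)$ in a Euclidean space, with $\|v_{t,j}\|\le1$ and $\|w_j\|\lesssim L^{s-2}$, such that
\[
m_{t,j}-m_{t,j-1}=\epsilon_j\langle v_{t,j},w_j\rangle
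\]
for all $t$ and all $(\btau_y,\tau_s)$ on the grid of mesh $2^{-l}$.
\end{lemma}

\begin{algorithm}[h]
\caption{Digit Balancing}\label{alg}
\begin{algorithmic}[1]
\REQUIRE The distribution $Q$, the size $n$, an integer $q$, and independent balancers indexed by $(j,i)$, $j\le sl$, $i\le q$.
\FOR{$t=1,\dots,n$}
\STATE For $j=1,\dots,sl$ in turn, draw a uniform label $i\le q$, give $v_{t,j}(\epsilon_{t,1},\dots,\epsilon_{t,j-1})$ to balancer $(j,i)$, and call its output $\epsilon_{t,j}$.
\STATE With fresh randomness, draw $\bm\xi_t$ from $Q_t$ conditioned on the digits $\epsilon_{t,1},\dots,\epsilon_{t,sl}$.
\ENDFOR
\ENSURE The design $\Xi=\{\bm\xi_1,\dots,\bm\xi_n\}$.
\end{algorithmic}
\end{algorithm}

The errors of the $sl$ digits are orthogonal and each has size $L^{s-2}$, which explains the exponent $s-3/2$. The random labels keep each digit nearly unpredictable. Let $\cg_t$ be generated by the internal randomness of all balancers and by the labels and points up to time $t$.

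\begin{theorem}\label{design}
For every $\gamma>0$ there is $q=q(s,\gamma)$ for which Algorithm \ref{alg} has the following properties.
\begin{itemize}
\item[(a)] $\E\,(F_\Xi(\btau)-Q(\btau))^2\le C(s,A',\gamma)\,n^{-2}L^{2s-3}$ for every $\btau\in[0,1]^s$.
\item[(b)] The law of $\bm\xi_t$ given $\cg_{t-1}$ dominates a measure $\nu_t\le n^\gamma Q_t$ of total mass $1-\delta_t$, where $\E\,\delta_t\le n^{-3}$.
\end{itemize}
\end{theorem}

To obtain a subdata, we split $\cx$ into two halves. We take for $Q$ a smoothed version of one half and use (b) to find $\Xi$ inside the other half. We then exchange the roles of the halves.

\section{Conclusion}\label{S5}

For independent components and $s\ge3$, the best subdata matches a uniform design from $N=n^s$ on, and no smaller power of $n$ suffices. For $n^{1+\varepsilon}\le N\le n^{s-\varepsilon}$ the optimal GEFD has order $n^{-1}(\log n)^{s-3/2}$, also under the dependence allowed by (\ref{cond}). The results are asymptotic for fixed $s$. They do not determine the rate in the windows $N=n^{1+o(1)}$ and $N=n^{s-o(1)}$, nor for general copulas when $N\ge n^s$. The balancers of \cite{KRR} are not computationally efficient, and we make no claim about running time.

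\section*{Appendix A}

Below, $\mathsf A_j$ denotes averaging over the dyadic intervals of length $2^{-j}$, with $\mathsf A_{-1}=0$. For a function on $[0,1]$, $\|\cdot\|$ and $\Var$ refer to Lebesgue measure.

\medskip\noindent{\bf\textit{Proof of Lemma \ref{norms}}.}
All the quadratic forms have continuous product kernels, and tensor products preserve the order between nonnegative definite kernels. So it suffices to treat one dimension. Let $\kappa=\nu([0,1])$, $f(t)=\nu([0,t])$ and $\phi(t)=f(t)-\kappa t$. Then
\[
\|\nu\|_+^2=\tfrac12(\kappa^2+\|f\|^2)\asymp\kappa^2+\|\phi\|^2,\qquad
\|\nu\|_-^2=\tfrac12\kappa^2+\Var f\asymp\kappa^2+\Var\phi .
\]
Integration by parts gives, for the centered, wrap-around and mixture kernels respectively,
\[
\|\nu\|_\bk^2=\kappa^2+\|f-\kappa1_{(1/2,1]}\|^2,\qquad
\tfrac43\kappa^2+2\Var\phi,\qquad
\tfrac{19}{12}\kappa^2+\kappa\!\int\!\psi\phi+\tfrac12\|\phi\|^2+\Var\phi,
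\]
where $\psi(t)=t-\frac12+\frac12\operatorname{sgn}(t-\frac12)$ satisfies $|\psi|\le1$. The first and third forms are comparable to $\kappa^2+\|\phi\|^2$, and the second to $\kappa^2+\Var\phi$.

For the hats, $\nu(\lambda_{j,k})-\kappa2^{-j}$ is the difference of the means of $\phi$ on two cyclically adjacent dyadic intervals of length $2^{-j}$. Put $\phi_i=(\mathsf A_i-\mathsf A_{i-1})\phi$, which is constant on dyadic intervals of length $2^{-i}$. With shifts taken modulo one,
\[
\Big(2^{-j}\sum_k\big(\nu(\lambda_{j,k})-\kappa2^{-j}\big)^2\Big)^{1/2}
\le\sum_{i=1}^j\|\phi_i-\phi_i(\cdot-2^{-j})\|\le2\sum_{i=1}^j2^{(i-j)/2}\|\phi_i\| .
\]
By Young's inequality, the sum of the squares over $j$ is $\lesssim\sum_{i\ge1}\|\phi_i\|^2=\Var\phi$. The terms $\kappa2^{-j}$ contribute $O(\kappa^2)$. \qed

\medskip\noindent{\bf\textit{Proof of Lemma \ref{ranks}}.}
Let $\nu=F_\cp-F_\cx$, and call the intervals $[(k-1)/n,k/n)$ bins. Write $\|\nu\|_{\pm,\omega}$ for the norms defined with left-closed, right-open intervals and cut points drawn from laws $\omega=(\omega_1,\dots,\omega_s)$. Uniform laws give $\|\nu\|_\pm$. The marginals of $F_\cx$ give $\|F_{T_\cx(\cp)}-F_{T_\cx(\cx)}\|_\pm$, because an observation has rank at most $N\tau$ exactly when it lies below the order statistic of rank $\lfloor N\tau\rfloor+1$. Both choices give every bin a mass in $[1/(2n),2/n]$. By Lemma \ref{norms}, it suffices to show $\|\nu\|_{\pm,\omega}\lesssim\|\nu\|_{\pm,\omega'}+1/n$ for any two such choices.

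Draw the cut points from $\omega$, and redraw each from $\omega'$ conditioned on its bin. A redrawn point has density at most $4$ with respect to $\omega'$. Redrawing it changes $\nu(B_\pm)$ by at most $|\nu|(S)$, where $S$ is the slab over its bin. Hence
\[
\|\nu\|_{\pm,\omega}^2\lesssim\|\nu\|_{\pm,\omega'}^2+\frac1n\sum_{S}|\nu|(S)^2 ,
\]
where the sum runs over all $sn$ slabs. Let $f_a(\tau)=\nu\{x_a<\tau\}$. If $S$ lies in direction $a$, and $\sigma,\tau$ lie in the cyclically preceding and following bins, then $|\nu|(S)\le f_a(\tau)-f_a(\sigma)+8/n$. This holds for the first and last bins too, since $\nu$ has total mass zero. Center $f_a$ at its $\omega_a'$-mean, square, and average $\sigma$ and $\tau$ over their bins with respect to $\omega_a'$. The last term of the display is then $\lesssim\sum_a\Var_{\omega'_a}f_a+n^{-2}\lesssim\|\nu\|_{\pm,\omega'}^2+n^{-2}$. \qed

\medskip\noindent{\bf\textit{Proof of Lemma \ref{volume}}.}
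We use a small $\eta>0$ and a large integer $g$, fixed at the end of the proof, and a number $\beta\in(0,1)$ that is small in terms of both. Implied constants depend only on $s$ and $A$, while $C_\eta$ may also depend on $\eta$. Put $w=\lfloor\eta L\rfloor$ and $r=\lceil(\log L)^2\rceil$, and choose the integer $m$ with
\[
b:=n2^{-m}\in[\beta L^{s-2},2\beta L^{s-2}).
\]
Then $m=L-O(\log L)$, and all shapes with $|\jj|\ge m$ occur in $\ce$. We take $c=\beta^2$. The estimates in steps (i)--(iii) are for a tuple with $\ce(\cp)\le cL^{2s-3}\le\beta bL^{s-1}$. Distances between coordinates are taken modulo one.

\smallskip{\bf (i) Pair counts.}
Let $M(\jj)$ be the number of ordered pairs $(i,i')$, including $i=i'$, whose distance in coordinate $e$ is at most $2^{2-j_e}$ for every $e$. Assign each point to the nearest peak of a hat of shape $\jj$. That hat is at least $2^{-s}$ at the point, and the peaks of a counted pair differ by at most $5$ steps in each coordinate. Therefore
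\[
M(\jj)\lesssim\sum_{\kk}\Big(\sum_i\Lambda_{\jj,\kk}(\x_i)\Big)^2\lesssim n^22^{-|\jj|}+e_{\jj}.
\]
Summing over $|\jj|=m+\rho$ gives $O(nL^{s-1}(b2^{-\rho}+2^\rho))$, which we use for $0\le\rho\le\rho_0=\lfloor\frac12\log_2b\rfloor$. For $\rho_0<\rho\le2r$, lower a largest entry of $\jj$ by $\rho-\rho_0$. This map is at most $s$-to-one and does not decrease $M$. Thus
\begin{equation}\label{pairs}
\sum_{|\jj|=m+\rho}M(\jj)\lesssim nL^{s-1}\big(b2^{-\rho}+\sqrt b\,\big),\qquad0\le\rho\le2r .
\end{equation}

\smallskip{\bf (ii) A linear system for each level.}
The objects in this step are defined for every tuple. Fix a direction $a\in\{2,\dots,s\}$ and let $J=\{3w+1,\dots,m-2sw\}$. Let $\tilde\x_i$ be $\x_i$ with the coordinates $e\notin\{1,a\}$ truncated to $3w$ binary digits. For $j\in J$ define $\bm h(j)=(h_e)_{e\ne a}$ by $h_e=2w$ for $e\notin\{1,a\}$ and $|\bm h(j)|=m-j+w$, so that $h_1\ge5w$. Let
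\[
\mathcal W_j=\{\vv\in\mathbb Z^{s-1}:\vv\le\bm h(j),\ |\vv|=m-j\},\qquad W=|\mathcal W_j|=\binom{w+s-2}{s-2}.
\]
All entries of $\vv\in\mathcal W_j$ are at least $w$. We write $(j,\vv)$ for the shape with entry $j$ in position $a$ and entries $\vv$ elsewhere.

Define $z_j\in[0,1]^n$ by $z_j(i)=2\dist(2^{j-1}x_{ia},\mathbb Z)$. The matrix $B_j$ has one row for each hat $\Lambda_{(j,\vv),\kk}$ with $\vv\in\mathcal W_j$ and $k_a$ odd. Its entry in column $i$ is
\[
W^{-1/2}\,1\{k_a-1\le2^jx_{ia}<k_a+1\}\prod_{e\ne a}\lambda_{v_e,k_e}(\tilde x_{ie}).
\]
The entry of $B_jz_j$ in the row of a hat $\Lambda$ is then $W^{-1/2}\sum_i\Lambda(\tilde\x_i)$. Let $y_j$ be the nonrandom vector with entries $W^{-1/2}nF(\Lambda)$.

Write $i\sim_ji'$ if $x_{ia}$ and $x_{i'a}$ share their first $j-1$ digits. The matrix $H_j=B_j^TB_j$ has entries $1\{i\sim_ji'\}\,\Gamma_j(i,i')$, where
\[
\Gamma_j(i,i')=\frac1W\sum_{\vv\in\mathcal W_j}\prod_{e\ne a}\sum_k\lambda_{v_e,k}(\tilde x_{ie})\lambda_{v_e,k}(\tilde x_{i'e}),\qquad2^{1-s}\le\Gamma_j(i,i)\le1 .
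\]
For a pair $(i,i')$ let $d_e$ be the distance between $\tilde x_{ie}$ and $\tilde x_{i'e}$, and let $\ell_e=\lfloor-\log_2d_e\rfloor+1$, possibly infinite. Define the depth of the pair by
\[
\rho_j=|\bm\ell\wedge\bm h(j)|-(m-j).
\]
The sum over $k$ in $\Gamma_j$ is at most $1$, vanishes if $v_e>\ell_e$, and is at least $1/8$ if $v_e\le\ell_e-3$. If $\rho_j\ge0$, exactly $\binom{\rho_j+s-2}{s-2}$ elements of $\mathcal W_j$ satisfy $\vv\le\bm\ell$, and otherwise none does. The same count applies with $\bm\ell-3$ in place of $\bm\ell$. Hence
\begin{equation}\label{gram}
\Gamma_j=0\ \text{ if }\rho_j<0,\qquad
\Gamma_j\le\frac{(\rho_j+1)^{s-2}}W\ \text{ if }\rho_j\ge0,\qquad
\Gamma_j\gtrsim\frac{\rho_j^{s-2}}W\ \text{ if }\rho_j\ge6s .
\end{equation}
Note also that $\rho_{j+1}-\rho_j\in\{0,1\}$.

Divide $J$ into blocks of $r$ consecutive levels, the last possibly shorter. In a block with first level $j_0$, call a pair \emph{close} if $\rho_{j_0}\ge r$ and \emph{far} otherwise. Diagonal pairs have depth $w$ and are close. Throughout the block, far pairs have $\rho_j<2r$, and close pairs have $\Gamma_j\asymp\Gamma_{j_0}$ by (\ref{gram}). Split $H_j=H_j'+H_j''$ into its close and far entries. Let $\Delta_j$ be the diagonal matrix of row sums of $H_j'$, so that $\|\Delta_j^{-1}\|\le2^{s-1}$.

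\smallskip{\bf (iii) Three estimates.}
We claim that, with $\|\cdot\|_{\rm F}$ the Frobenius norm,
\begin{equation}\label{three}
\sum_{j\in J}\Big(\|B_jz_j-y_j\|^2+\|H_j''\|_{\rm F}^2+\|z_j-\Delta_j^{-1}H_j'z_j\|^2\Big)\le(C_\eta\beta+o(1))\,nL .
\end{equation}

For the first term, truncation changes $\Lambda(\x_i)$ by at most $s2^{-w}$, and only if $\x_i$ lies in the closed support of $\Lambda$. By (\ref{pairs}),
\[
\sum_j\|B_jz_j-y_j\|^2\lesssim\frac1W\sum_{|\jj|=m}\big(e_{\jj}+4^{-w}M(\jj)\big)\lesssim\frac{nL^{s-1}}W(\beta+4^{-w}b)\le C_\eta\beta nL .
\]

For the second term, a pair with $H_j''(i,i')>0$ has $0\le\rho_j<2r$. It is counted in $M(\jj)$ for the shape $\jj=(j,\bm\ell\wedge\bm h(j))$, which has $|\jj|=m+\rho_j$. Here we use that truncation changes a distance by at most $2^{-3w}$, and only in coordinates with $h_e=2w$. By (\ref{pairs}) and (\ref{gram}),
\[
\sum_j\|H_j''\|_{\rm F}^2\lesssim\frac{nL^{s-1}}{W^2}\sum_{0\le\rho<2r}(\rho+1)^{2s-4}\big(b2^{-\rho}+\sqrt b\,\big)\lesssim\frac{nL^{s-1}b}{W^2}\le C_\eta\beta nL .
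\]
The middle inequality uses $r^{2s}\le\sqrt b$, which holds for large $n$ because $s\ge3$.

For the third term, fix a block and an index $i$. For every integer $j\ge j_0$, let $\mu_j(i)$ be the sum of $\Gamma_{j_0}(i,i')$ over the $i'$ that are close to $i$ and satisfy $i'\sim_ji$. This sequence is nonincreasing and at least $2^{1-s}$. If $i'\sim_{j+t}i$, then $|z_j(i)-z_j(i')|\le2^{1-t}$. Group the $i'$ by the first digit in which they differ from $i$. Since $\Gamma_j\asymp\Gamma_{j_0}$ on close pairs, for $j$ in the block we get
\[
\big|(z_j-\Delta_j^{-1}H_j'z_j)(i)\big|\lesssim\sum_{t\ge0}2^{-t}\frac{\mu_{j+t}(i)-\mu_{j+t+1}(i)}{\mu_j(i)}\le\sum_{t\ge0}2^{-t}\log\frac{\mu_{j+t}(i)}{\mu_{j+t+1}(i)} .
\]
The left side is at most $1$, so its square obeys the same bound. The sum over the block telescopes to $O(\log(2^{s-1}\mu_{j_0}(i)))$. Moreover
\[
\sum_i\mu_{j_0}(i)\le\sum_{i,i'}H_{j_0}(i,i')\le\sum_{|\jj|=m}M(\jj)\le nL^{2s}.
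\]
By Jensen's inequality each block contributes $O(n\log L)$. There are $O(L/r)$ blocks, so the total is $o(nL)$. This proves (\ref{three}).

Call a level $j$ \emph{good} if each of its three terms in (\ref{three}) is at most $16^{-g}n$. Choose $\beta$ so small that (\ref{three}) leaves at most $\eta L/g$ levels of $J$ that are not good.

\smallskip{\bf (iv) A good level is improbable.}
Now let $\x_1,\dots,\x_n$ be independent and uniform. Let $\cf$ be generated by their first coordinates and the first $3w$ digits of all other coordinates. Let $\cf_j$ be generated by $\cf$ and the first $j-1$ digits of coordinate $a$. Given $\cf_j$, the matrices $B_j,H_j',H_j'',\Delta_j$ are fixed and $z_j$ is uniform on $[0,1]^n$. Let $Z_j\subset[0,1]^n$ be the set of values of $z_j$ that make level $j$ good.

Suppose that $Z_j$ is nonempty, and let $u$ be the difference of two of its elements. Then $\|u\|\le\sqrt n$ and
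\begin{equation}\label{ident}
u=(u-\Delta_j^{-1}H_j'u)+\Delta_j^{-1}B_j^T(B_ju)-\Delta_j^{-1}H_j''u ,
\end{equation}
where both vectors in parentheses have norm at most $2\cdot4^{-g}\sqrt n$. Since $\|B_j\|_{\rm F}^2=\operatorname{tr}H_j\le n$, at most $4^{-g}n$ singular values of $B_j^T$ exceed $2^g$. Since $\|H_j''\|_{\rm F}^2\le16^{-g}n$, at most $4^{-g}n$ singular values of $H_j''$ exceed $2^{-g}$. Split off these two low-rank parts in (\ref{ident}). It follows that $u$ lies within $O(2^{-g}\sqrt n)$ of a subspace of dimension at most $2\cdot4^{-g}n$, and this subspace does not depend on $u$.

The ball of radius $\sqrt n$ in the subspace has a $2^{-g}\sqrt n$-net with at most $(3\cdot2^g)^{2\cdot4^{-g}n}\le3^n$ points. So $Z_j$ is covered by $3^n$ balls of radius $O(2^{-g}\sqrt n)$.

Let $\hat z_j$ be computed like $z_j$, but from the first $j-1+g$ digits of coordinate $a$. Then $\|z_j-\hat z_j\|\le2^{1-g}\sqrt n$. Let $\Omega_j$ be the event that $\hat z_j$ is within $2^{1-g}\sqrt n$ of $Z_j$. It belongs to $\cf_{j+g}$ and occurs whenever $j$ is good. It also forces $z_j$ to be within $2^{2-g}\sqrt n$ of $Z_j$. A ball of radius $t\sqrt n$ in $\mathbb R^n$ has volume at most $(5t)^n$, so
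\begin{equation}\label{step}
\Pr(\Omega_j\mid\cf_j)\le(C_02^{-g})^n,\qquad C_0=C_0(s).
\end{equation}

\smallskip{\bf (v) Combining levels and directions.}
Consider the levels of $J$ of the form $3w+1+tg$. There are at least $(1-(2s+4)\eta)L/g$ of them. If $\ce(\cp)\le cL^{2s-3}$, then in every direction $a$ the event $\Omega_j$ occurs for at least $(1-(2s+5)\eta)L/g$ of these levels. Take $2^g>C_0$, iterate (\ref{step}), and sum over the at most $2^L=n$ possible sets of levels. For one direction, the probability of this event given $\cf$ is at most
\[
n\cdot n^{-n(1-(2s+5)\eta)(1-g^{-1}\log_2C_0)} .
\]
The event depends only on $\cf$ and the remaining digits of coordinate $a$. The events for the $s-1$ directions are therefore independent given $\cf$. Multiplying the bounds, with $\eta$ small and $g$ large in terms of $s$ and $\varepsilon$, completes the proof. \qed

\medskip\noindent{\bf\textit{Proof of Lemma \ref{factor}}.}
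Index coordinates by the dyadic boxes in $[0,1)^{s-2}$ with all sides at least $2^{-l}$. Let $u(R)$ be the indicator vector of the boxes containing the cell $R$. Let $u'(\btau_y)$ be the indicator vector of a partition of $[\bm0,\btau_y)$ into at most $(l+1)^{s-2}$ such boxes. Both vectors have norm at most $(l+1)^{(s-2)/2}$, and their inner product is $1\{R\subset[\bm0,\btau_y)\}$.

For $i\ge0$ let $\mathcal H_i$ be the Sobolev space on $[0,1]$ with $\|f\|_{\mathcal H_i}^2=2^i\|f\|^2+2^{-i}\|f'\|^2$. Since $f(\tau)^2\le\|f\|^2+2\|f\|\|f'\|\le2\|f\|_{\mathcal H_i}^2$, evaluation at $\tau$ has a representer $\chi_{i,\tau}$ of norm at most $\sqrt2$. The derivative of every $\Phi_{t,R}$ lies in $[A'^{-2},A'^2]$.

For $j\le(s-1)l$, both $m_{t,j}$ and $m_{t,j-1}$ are averages over $R$ of
\[
\langle u(R)\otimes\Phi_{t,R},\ u'(\btau_y)\otimes\chi_{0,\tau_s}\rangle ,
\]
and $\|\Phi_{t,R}\|_{\mathcal H_0}\lesssim1$. The increment is $\epsilon_j$ times half the difference of the averages for $\epsilon_j=1$ and $\epsilon_j=-1$.

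For $j=(s-1)l+i$ with $i\ge1$, the earlier digits place $V'$ in the support of a hat $\lambda_{i,k}$ with $k$ odd. Revealing the next digit changes the conditional distribution function of $V'$ by $\pm\frac12\lambda_{i,k}$. So the increment is $\pm\epsilon_j/2$ times an average over $R$ of
\[
\langle u(R)\otimes(\lambda_{i,k}\circ\Phi_{t,R}),\ u'(\btau_y)\otimes\chi_{i,\tau_s}\rangle .
\]
The function $\lambda_{i,k}\circ\Phi_{t,R}$ is bounded by $1$, has slope $O(2^i)$, and has support of length $O(2^{-i})$. Its norm in $\mathcal H_i$ is thus $O(1)$.

In both cases the averaging weights do not depend on $\btau$. Rescaling gives the stated bounds on the norms. Only finitely many vectors occur, so they span a Euclidean space. \qed

\medskip\noindent{\bf\textit{Proof of Theorem \ref{design}}.}
Let $\mathcal B_j$ be generated by all labels and by the internal randomness of the balancers with first index less than $j$. Given $\mathcal B_j$, the input sequences of the balancers $(j,1),\dots,(j,q)$ are fixed, and their output sequences are independent and symmetric. In particular, for each single $t$ the vector $(\epsilon_{t,j})_j$ is uniform.

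(a) By monotonicity of distribution functions, at a cost of $O(1/n)$ we may assume that $\tau_1$ is a slab boundary, with $T$ slabs to its left, and that $(\btau_y,\tau_s)$ is on the grid. Then $n(F_\Xi(\btau)-Q(\btau))=\sum_{j\le sl}Y_j+Y_*$ almost surely, where
\[
Y_j=\Big\langle\sum_{t\le T}\epsilon_{t,j}v_{t,j},\,w_j\Big\rangle,\qquad
Y_*=\sum_{t\le T}\big(1\{\bm\xi_t\le\btau\}-m_{t,sl}\big).
\]
The variable $Y_j$ is $\mathcal B_{j+1}$-measurable and centered given $\mathcal B_j$. By (\ref{krr}), $\E\,Y_j^2\le100q\|w_j\|^2$. Hence $\E(\sum_jY_j)^2\lesssim qL^{2s-3}$.

Given all digits, the terms of $Y_*$ are independent and centered. The $t$th term vanishes unless the interval left for $V$ has a jump of $R_t$ in its interior, or the interval left for $V'$ has $\Phi_{t,R}(\tau_s)$ in its interior. This has probability at most $2\cdot2^{-l}$. So $\E\,Y_*^2\le2$, and (a) follows.

(b) Fix $t$. Given $\cg_{t-1}$ and $\epsilon_{t,1},\dots,\epsilon_{t,j-1}$, the sign $\sigma_{j,i}$ that balancer $(j,i)$ would return is determined. Let $\bar\sigma_j$ be the mean of these $q$ signs. The labels are uniform, so the law of the digit vector given $\cg_{t-1}$ has density
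\[
\varrho=\prod_{j\le sl}(1+\epsilon_{t,j}\bar\sigma_j)
\]
with respect to the uniform law. Now evaluate $\varrho$ at the digits actually produced. Given $\mathcal B_j$, the first $j-1$ factors are fixed, the $\sigma_{j,i}$ are independent fair signs, and $\epsilon_{t,j}$ is a specified one of them. Thus $q\epsilon_{t,j}\bar\sigma_j$ is $1$ plus a sum of $q-1$ independent fair signs. With $\kappa=4/\gamma$ and $1+x\le e^x$, we obtain
\[
\E\,\varrho^\kappa\le\exp\big(sl(\kappa+\kappa^2)/q\big)\le n
\]
for $q$ large in terms of $s$ and $\gamma$. Hence $\Pr(\varrho>n^\gamma)\le n^{-3}$. The measure $\nu_t=\Pr(\bm\xi_t\in\cdot\,,\ \varrho\le n^\gamma\mid\cg_{t-1})$ has the required properties. \qed

\medskip\noindent{\bf\textit{Proof of Theorem \ref{main}}.}

\smallskip{\bf (i) The upper bound.}
We may assume $\varepsilon\le1$. All discrepancies are bounded, so events of probability $O(n^{-2})$ can be ignored. Split $\cx$ by index into halves $\cx_1,\cx_2$ whose sizes differ by at most one.

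We first smooth $\cx_2$. Choose $m$ with $n^{1+\varepsilon/2}\le2^m<2n^{1+\varepsilon/2}$. By the Chernoff bound, with probability $1-O(n^{-2})$ every dyadic box $R$ of volume $|R|\ge2^{-m}$ satisfies $|F_{\cx_2}(R)-F(R)|\le n^{-\varepsilon/8}|R|$. Using the standard hyperbolic Haar projection, put
\[
Q=F+\Pi(F_{\cx_2}-F),\qquad\Pi=\sum_{\jj\ge\bm0,\ |\jj|\le m}\ \bigotimes_{a=1}^s(\mathsf A_{j_a}-\mathsf A_{j_a-1}).
\]
The density of $Q-F$ is at most $2^s(m+1)^sn^{-\varepsilon/8}$ in absolute value, so $Q$ has density in $[1/(2A),2A]$. The operator $\Pi$ is self-adjoint and fixes the indicators of the above boxes. Therefore $Q$ and $F_{\cx_2}$ agree on them, and in particular $Q$ is a probability measure. An anchored box with corner on the grid of mesh $2^{-m}$ is a disjoint union of at most $(m+1)^s$ dyadic boxes. Each of these with volume below $2^{-m}$ lies in a dyadic box of volume $2^{-m}$, and so has mass at most $2A2^{-m}$ under both measures. Rounding a general corner to the grid costs $O(2^{-m})$. Hence
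\begin{equation}\label{smooth}
\sup_{\btau}|Q(\btau)-F_{\cx_2}(\btau)|\lesssim L^s2^{-m}\lesssim1/n .
\end{equation}

Condition on $\cx_2$, and apply Theorem \ref{design} with size $\lceil n/2\rceil$ and $\gamma=\varepsilon/2$. With probability $1-O(n^{-2})$, each slab $S_t$ contains at least $cn^\varepsilon$ points of $\cx_1$. Given the counts, these points are independent with laws $F_t=F(\cdot\mid S_t)$. Also $\nu_t\le C_1n^\gamma F_t$ for a constant $C_1$.

We couple the design with $\cx_1$ step by step. At time $t$, scan the points of $\cx_1\cap S_t$ in index order, followed by auxiliary draws from $F_t$. Accept a point $\x$ with probability $(C_1n^\gamma)^{-1}(\mathrm d\nu_t/\mathrm dF_t)(\x)$. With probability $1-\delta_t$ let $\bm\xi_t$ be the first accepted point, whose law is $\nu_t/(1-\delta_t)$. Otherwise draw $\bm\xi_t$ from the normalized remainder of its conditional law. Then draw the labels of step $t$ from their law given $\cg_{t-1}$ and $\bm\xi_t$. The data in $S_t$ were not used earlier, so this reproduces the law of Algorithm \ref{alg}. The conditional probability that $\bm\xi_t\notin\cx_1$ is at most $2\delta_t+\exp(-c'n^{\varepsilon/2})$. Thus $\Xi\subset\cx_1$ with probability $1-O(n^{-2})$, and its points are distinct because they lie in different slabs.

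By Theorem \ref{design}(a) and (\ref{smooth}), the best $\cp_1\subset\cx_1$ of size $\lceil n/2\rceil$ satisfies $\E\|F_{\cp_1}-F_{\cx_2}\|_+^2\lesssim n^{-2}L^{2s-3}$. Exchanging the halves gives $\cp_2\subset\cx_2$ of size $\lfloor n/2\rfloor$ with the same bound for $F_{\cp_2}-F_{\cx_1}$. For $\cp=\cp_1\cup\cp_2$, the measure $F_\cp-F_\cx$ differs from the average of these two differences by $O(1/n)$ in total variation. Lemma \ref{ranks} now gives (i).

\smallskip{\bf (ii) The lower bound.}
Since $\sum_{\kk}\Lambda_{\jj,\kk}^2\le1$,
\[
\E\ n^2\!\!\sum_{2^{|\jj|}\ge n/L^s}\!\!2^{-|\jj|}\sum_{\kk}\big((F_\cx-F)(\Lambda_{\jj,\kk})\big)^2\le\frac{n^2}N\sum_{2^{|\jj|}\ge n/L^s}2^{-|\jj|}\lesssim\frac{nL^{2s}}N\to0 .
\]
Together with Lemmas \ref{norms} and \ref{ranks}, this shows that with probability tending to one
\begin{equation}\label{energy}
\ce(\cp)\lesssim n^2D^2(\cp;\cx,\bk)+1\quad\text{for all subdata $\cp$ of size }n .
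\end{equation}

Let $s\ge3$ and $N\le n^{s-\varepsilon}$. Any $n$ fixed observations have joint density at most $A^n$. By Lemma \ref{volume} with $\varepsilon/2$, the probability that some subdata has $\ce(\cp)\le cL^{2s-3}$ is at most
\[
\binom NnA^nn^{-(s-1-\varepsilon/2)n}\le\big(eAn^{-\varepsilon/2}\big)^n\to0 .
\]
With (\ref{energy}) this proves the claim.

For $s=2$ we use Roth's argument, which is valid in every dimension. If $2^{s+1}n\le2^{|\jj|}<2^{s+2}n$, at least half of the hats of shape $\jj$ vanish on $\cp$, and each has $nF(\Lambda_{\jj,\kk})\gtrsim1$. Hence every $n$-tuple satisfies
\begin{equation}\label{roth}
\ce(\cp)\gtrsim L^{s-1}.
\end{equation}
For $s=2$ we have $s-1=2s-3$, so (\ref{energy}) again gives the claim. With $F=\Fu$ and Lemma \ref{norms}, (\ref{roth}) also gives the lower bound in (\ref{Un}).

\smallskip{\bf (iii) Equivalence for $N\ge n^s$.}
Let $\omega=\sup|F_\cx-\Fu|$. Then $\omega=O_P(N^{-1/2})$ by \cite{K}, so $\omega=O_P(1/n)$. The map $T_\cx$ moves each coordinate by at most $\omega$, and therefore $\sup|F_{T_\cx(\cx)}-\Fu|\le(s+1)\omega$. By the triangle inequality,
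\begin{equation}\label{equiv}
\sup_\cp\big|D(\cp;\cx,\bk)-D(T_\cx(\cp);\Fu,\bk)\big|=O_P(1/n).
\end{equation}
In particular $G_n\ge U_n-O_P(1/n)$.

For the reverse inequality take an optimal design $\cd$, and let $\phi_a(t)$ be its $a$th marginal distribution function minus $t$. We may assume $\|\phi_a\|\lesssim U_n$ for all $a$. For the centered and mixture kernels this follows from Lemma \ref{norms}. For the wrap-around kernel, Lemma \ref{norms} gives $\Var\phi_a\lesssim U_n^2$. A uniform random shift modulo one leaves that discrepancy unchanged and gives $\E\|\phi_a\|^2=2\Var\phi_a$, so a suitable shift exists.

We next separate the design points. Fix $\theta\in(0,1]$. In each coordinate replace the $i$th smallest value $\zeta_{(i)}$, with ties ordered arbitrarily, by $(1-\theta)\zeta_{(i)}+\theta(i-\frac12)/n$. Call the result $\cd^\theta=\{\bm\zeta_i^\theta\}$. In each coordinate its values are at least $\theta/n$ apart and at least $\theta/(2n)$ from the boundary.

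Let $n\psi_a^\theta(t)$ count the points whose $a$th coordinate crosses $t$ in this move. The move preserves order, so segments swept in opposite directions do not overlap. Thus $\psi_a^1$ is the absolute change of the marginal distribution function, and $\|\psi_a^1\|\le\|\phi_a\|+1/n\lesssim U_n$. Two segments swept in the same direction overlap in length $(\theta v-d)_+\le\theta(v-d)_+$, where $\theta v$ is the length of the rear segment and $d$ is the distance between the starting points. Summing over pairs gives $\|\psi_a^\theta\|^2\le\theta\|\psi_a^1\|^2$. A point enters or leaves an anchored box only by crossing a cut point, so
\begin{equation}\label{spread}
\|F_{\cd^\theta}-F_\cd\|_+\le\sum_a\|\psi_a^\theta\|\lesssim\sqrt\theta\,U_n .
\end{equation}

For each $i$, among the observations with $|x_1-\zeta_{i1}^\theta|<\theta/(2n)$, select the one nearest to $\bm\zeta_i^\theta$ in the maximum norm. Let $d_i$ be its distance, with $d_i=1$ if there is none. These strips are disjoint, and with probability tending to one none is empty, so we obtain a subdata $\cp$ of size $n$. Since $N\ge n^s$,
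\[
\Pr(d_i>t/n)\le\exp\big(-N(\theta/n)(t/n)^{s-1}\big)\le e^{-\theta t},\qquad t\ge1 .
\]
Fix $\kappa\ge1$. When $\omega\le\kappa/n$ and no strip is empty,
\[
|F_{T_\cx(\cp)}(\btau)-F_{\cd^\theta}(\btau)|\le\frac1n\sum_{a=1}^s\sum_{i=1}^n1\big\{d_i+\kappa/n\ge|\zeta_{ia}^\theta-\tau_a|\big\}.
\]
By Minkowski's inequality, the tail bound and the separation, the right side has root mean square at most $C(s,\theta,\kappa)/n$, uniformly in $\btau$. As $\kappa$ is arbitrary, $\|F_{T_\cx(\cp)}-F_{\cd^\theta}\|_+=O_P(1/n)$ for fixed $\theta$. With (\ref{equiv}), (\ref{spread}) and Lemma \ref{norms}, we get $G_n\le(1+C\sqrt\theta)U_n+O_P(1/n)$, where $C$ does not depend on $\theta$. Since $nU_n\to\infty$ and $\theta$ is arbitrary, (iii) follows. \qed

\medskip\noindent{\bf\textit{Proof of Theorem \ref{smallball}}.}
With $F=\Fu$, Lemma \ref{norms} gives $\ce(\cd)\lesssim n^2D^2(\cd;\Fu,\bk)$. So the upper bound follows from Lemma \ref{volume}.

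For the lower bound, take $\theta=1$ in (\ref{spread}). This gives a Latin hypercube design with discrepancy $O(U_n)$. Moving each of its points within its own grid cube of side $1/n$ changes the distribution function by at most $s/n$. By (\ref{Un}), all resulting designs have discrepancy $O(n^{-1}L^{(s-1)/2})$, which is $o(n^{-1}L^{s-3/2})$ for $s\ge3$. The probability that $n$ uniform points occupy these $n$ cubes is $n!\,n^{-sn}\ge e^{-n}n^{-(s-1)n}$. \qed

\begin{thebibliography}{99}\small
\bibitem{ABN} Aistleitner, C., Bilyk, D. and Nikolov, A. (2017), Tusn\'ady's problem, the transference principle, and non-uniform QMC sampling, arXiv:1703.06127.
\bibitem{CCDK} Chen, D., Cl\'ement, F., Doerr, C. and Kirk, N. (2025), Optimizing kernel discrepancies via subset selection, arXiv:2511.02706.
\bibitem{CDP} Cl\'ement, F., Doerr, C. and Paquete, L. (2021), Star discrepancy subset selection: problem formulation and efficient approaches for low dimensions, arXiv:2101.07881.
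\bibitem{DHMP} Dick, J., Hinrichs, A., Markhasin, L. and Pillichshammer, F. (2017), Optimal $L_p$-discrepancy bounds for second order digital sequences, \textit{Israel Journal of Mathematics} {\bf 221}, 489--510.
\bibitem{DFGR} Dwivedi, R., Feldheim, O. N., Gurel-Gurevich, O. and Ramdas, A. (2019), The power of online thinning in reducing discrepancy, \textit{Probability Theory and Related Fields} {\bf 174}, 103--131.
\bibitem{DM} Dwivedi, R. and Mackey, L. (2021), Kernel thinning, arXiv:2105.05842.
\bibitem{EJJ} Ezeunala, E., Jha, A. V. and Jiang, H. (2026), Quasi-Monte Carlo beyond Hardy--Krause II: $(1+\varepsilon)n$ samples suffice, arXiv:2609.10921.
\bibitem{H} Hickernell, F. J. (1998), A generalized discrepancy and quadrature error bound, \textit{Mathematics of Computation} {\bf 67}, 299--322.
\bibitem{K} Kiefer, J. (1961), On large deviations of the empiric d.f.\ of vector chance variables and a law of the iterated logarithm, \textit{Pacific Journal of Mathematics} {\bf 11}, 649--660.
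\bibitem{KRR} Kulkarni, J., Reis, V. and Rothvoss, T. (2024), Optimal online discrepancy minimization, \textit{Proceedings of the 56th ACM Symposium on Theory of Computing}; arXiv:2308.01406.
\bibitem{Lei} Lei, Y. (2026), Tusn\'ady's problem and online two-sample thinning, arXiv:2611.08455.
\bibitem{N} Nikolov, A. (2017), Tighter bounds for the discrepancy of boxes and polytopes, \textit{Mathematika} {\bf 63}, 1091--1113.
\bibitem{R} Roth, K. F. (1954), On irregularities of distribution, \textit{Mathematika} {\bf 1}, 73--79.
\bibitem{SG} Suzuki, K. and Goda, T. (2025), Hidden low-discrepancy structures in random point sets, arXiv:2512.15007.
\bibitem{U} Ullrich, M. (2026), Discrepancy and numerical integration for the worst measure, arXiv:2611.37951.
\bibitem{Wei} Wei, Z. (2026), Tight bounds for Tusn\'ady's problem in the plane, arXiv:2610.08130.
\bibitem{W1} Wengiel, N. (2026), Resolving Tusn\'ady's problem, arXiv:2611.06998.
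\bibitem{ZZZZ} Zhang, M., Zhou, Y., Zhou, Z. and Zhang, A. (2022), Model-free subsampling method based on uniform designs, arXiv:2209.03617.
\bibitem{ZFN} Zhou, Y. D., Fang, K. T. and Ning, J. H. (2013), Mixture discrepancy for quasi-random point sets, \textit{Journal of Complexity} {\bf 29}, 283--301.
\end{thebibliography}
\end{document}
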